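\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The spin glass with Mattis interaction:\\
a short solution by a random trial magnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the variational formula of Camilli, Contucci and Mingione for the Sherrington-Kirkpatrick model with Mattis interaction. It covers all values of the parameters and gives $L^2$ convergence under the original fourth moment assumption. The trial magnetization is drawn from a Gaussian law, independently of the system. One Gaussian integral and the variance of the pressure then reduce the model to a spin glass in a random field, with an explicit error of order $N^{-1/4}$. The reduction uses no interpolation, discretization, truncation, uniform concentration or large deviation theory. The formula is also shown to hold in $L^1$ when the signal has only two moments.
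\end{abstract}

\section{Introduction}
Posterior distributions in high dimensional inference are often Gibbs measures of disordered spin systems. If a rank-one matrix is observed through Gaussian noise and the receiver assumes, possibly wrongly, that the signal is binary, the system is a Sherrington-Kirkpatrick (SK) model with a Mattis interaction along the true signal. Camilli, Contucci and Mingione \cite{CCM} proved that its limiting pressure is the supremum, over one real parameter, of the Parisi pressure in a random field minus a quadratic cost.

The lower bound in formulas of this kind is immediate, and the work lies in the upper bound. In \cite{CCM} it comes from adaptive interpolation \cite{BM} and the concentration of the magnetization in a perturbed system. Related models have been treated by a decomposition over the values of the magnetization \cite{WKChen}, by constrained free energies \cite{GKKZ}, by Hamilton-Jacobi equations \cite{HBChen} and, recently, by the G\"artner-Ellis theorem \cite{CI}.

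In this paper we obtain the upper bound without locating the magnetization: we guess it at random. An independent Gaussian guess is correct to within $N^{-1/2}$ with probability of order $N^{-1/2}$, whereas a pressure deviates macroscopically from its mean with probability $O(N^{-1})$. Correct guesses are thus too frequent to be due to atypical disorder, and this forces the two bounds to match. The rigorous form of this argument consists of the three displays \eqref{gauss}--\eqref{key} below.

Section 2 introduces the model, states the results and compares the method with earlier ones. The proofs are in Section 3, and Section 4 discusses the scope of the argument.

\section{Definitions and Main Results}
Let $z_{ij}$ be independent standard Gaussian variables and let $\xi_i$ be i.i.d.\ real variables, independent of the $z_{ij}$, with $a:=\E\xi_1^2<\infty$. For $\bs\in\Sigma_N:=\{-1,1\}^N$, the SK energy and the Mattis magnetization are
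\begin{equation}
H_N^{SK}(\bs)=-\frac{1}{\sqrt{2N}}\sum_{i,j=1}^N z_{ij}\sigma_i\sigma_j\,,\qquad
m_N=m_N(\bs)=\frac1N\sum_{i=1}^N\xi_i\sigma_i\,.
\end{equation}
Given $\mu,\nu\ge0$ and $\lambda\in\R$, the Hamiltonian is
\begin{equation}\label{ham}
H_N(\bs;\mu,\nu,\lambda)=\sqrt{\mu}\,H_N^{SK}(\bs)-\frac{N\nu}{2}m_N^2-N\lambda m_N\,.
\end{equation}
For $\nu=\mu$ and $\lambda=0$ it describes the inference problem above \cite[Section 3]{CCM}. We write $\langle\cdot\rangle_N$ for the Gibbs average with weights proportional to $e^{-H_N(\bs;\mu,\nu,\lambda)}$. The random and quenched pressures are
\begin{equation}
p_N(\mu,\nu,\lambda)=\frac1N\log\sum_{\bs\in\Sigma_N}e^{-H_N(\bs;\mu,\nu,\lambda)}\,,\qquad
\bar p_N(\mu,\nu,\lambda)=\E\, p_N(\mu,\nu,\lambda)\,,
\end{equation}
and omitted arguments are always $(\mu,\nu,\lambda)$.

Without the Mattis interaction one has the SK model in the random field $h\xi_i$. We set
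\begin{equation}\label{defP}
\bar p_N^{SK}(\beta,h):=\bar p_N(\beta^2,0,h)\,,\qquad
\mathcal P(\beta,h):=\lim_{N\to\infty}\bar p_N^{SK}(\beta,h)\,.
\end{equation}
This limit is the Parisi pressure, recalled in Section \ref{tools}. The statement we prove is Theorem 1 of \cite{CCM}.

\begin{theorem}[Variational formula]\label{main}
Suppose that $\E\xi_1^4<\infty$. For all $\mu,\nu\ge0$ and $\lambda\in\R$,
\begin{equation}\label{formula}
p_N(\mu,\nu,\lambda)\xrightarrow{\;L^2\;}\lim_{N\to\infty}\bar p_N(\mu,\nu,\lambda)=\sup_{x\in\R}\varphi(x)\,,
\end{equation}
where
\begin{equation}
\varphi(x):=-\frac{\nu x^2}{2}+\mathcal P(\sqrt\mu,\nu x+\lambda)\,.
\end{equation}
\end{theorem}

The proof also shows exactly what the fourth moment is needed for.

\begin{corollary}[of the proof]\label{moments}
If only $\E\xi_1^2<\infty$, then \eqref{formula} holds with $L^1$ in place of $L^2$. When $\nu>0$ neither assumption can be weakened: for $r=1,2$, $p_N\in L^r$ implies $\E|\xi_1|^{2r}<\infty$.
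\end{corollary}

The closest earlier argument, and the most elementary one known to us, is that of W.-K.~Chen \cite[Section 3.1]{WKChen} for the Curie-Weiss interaction, $\xi_i\equiv1$. He splits the partition function over the $N+1$ values of $m_N$, and exchanges the expectation with the maximum of $N+1$ random SK pressures by Gaussian concentration, uniformly over these values. It is remarked in \cite{CCM} that this can be adapted to \eqref{ham}. The adaptation has to confine $m_N$ to a bounded range, round it to a grid, and control the pressures simultaneously on that grid, with fields that need not have exponential moments. The short proof of H.-B.~Chen and Issa \cite{CI} assumes a bounded magnetization. It derives the differentiability of the limit in the field from the Parisi formula, and then applies the G\"artner-Ellis theorem and Varadhan's lemma.

The argument below never takes a maximum of random pressures and uses no differentiability. It has no mesh, cutoff or perturbation to tune, and it yields the following inequality at every size. Put
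\begin{equation}
\varphi_N(x):=-\frac{\nu x^2}{2}+\bar p_N^{SK}(\sqrt\mu,\nu x+\lambda)\,,\qquad
K(\mu,\nu,\lambda):=\frac\mu2+4\nu^2\E\xi_1^4+4\lambda^2a\,.
\end{equation}

\begin{proposition}[Finite size bound]\label{finite}
If $\E\xi_1^4<\infty$ then, for every $N\ge1$,
\begin{equation}\label{finitebound}
0\le\bar p_N-\sup_{x\in\R}\varphi_N(x)\le\big[e(1+N\nu a)\big]^{1/4}\left(\frac1N+2\sqrt{\frac{K}{N}}\right)=O(N^{-1/4})\,.
\end{equation}
\end{proposition}

All three statements are proved in Section \ref{proofs}.

\section{Proofs}
We first list the classical results that we quote. None of them concerns the Mattis interaction. Throughout, $\|\cdot\|_r$ is the $L^r$ norm with respect to all the randomness present.

\subsection{Tools}\label{tools}
\noindent\emph{Efron-Stein inequality} \cite{ES,Steele}. Let $F$ be a square integrable function of finitely many independent random variables, and let $F^{(k)}$ be obtained by replacing the $k$-th of them with an independent copy. Then
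\begin{equation}\label{ES}
\Var F\le\frac12\sum_k\|F-F^{(k)}\|_2^2\,.
\end{equation}

\noindent\emph{Thermodynamic limit of the SK model} \cite{GT}, \cite[Section 1.3]{Tbook}. The sequence $N\bar p_N^{SK}(\beta,h)$ is superadditive. Hence the limit \eqref{defP} exists and
\begin{equation}\label{GT}
\mathcal P(\beta,h)=\sup_{N\ge 1}\bar p_N^{SK}(\beta,h)\le\log2+\frac{\beta^2}{4}+|h|\sqrt a\,.
\end{equation}
The last bound follows from $|h\xi_i\sigma_i|\le|h\xi_i|$ and Jensen's inequality in the $z_{ij}$. It shows that $\sup_x\varphi(x)$ is finite.

\begin{remark}
The Parisi formula \cite{Guerra,Tparisi,Tbook} evaluates this limit as
\[
\mathcal P(\beta,h)=\inf_{\chi}\left\{\log2+\E\,\Phi_\chi(0,h\xi_1)-\frac{\beta^2}{2}\int_0^1q\,\chi([0,q])\,dq\right\}.
\]
Here $\chi$ ranges over the probability measures on $[0,1]$, and $\Phi_\chi(s,y)$ solves
\[
\partial_s\Phi_\chi=-\frac{\beta^2}{2}\left(\partial_y^2\Phi_\chi+\chi([0,s])(\partial_y\Phi_\chi)^2\right),\qquad\Phi_\chi(1,y)=\log\cosh y\,.
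\]
In \cite{CCM} this identity is quoted as part of the definition of $\mathcal P$. It has the same status here, and no step below uses it.
\end{remark}

\subsection{Proofs of Theorem \ref{main}, Corollary \ref{moments} and Proposition \ref{finite}}\label{proofs}
The only preliminary is the variance bound behind the $L^2$ part of the theorem. As in \cite{CCM}, we deduce it from \eqref{ES}.

\begin{lemma}[Variance of the pressure]\label{var}
If $\E\xi_1^4<\infty$ then $\Var p_N(\mu,\nu,\lambda)\le K(\mu,\nu,\lambda)/N$.
\end{lemma}

\begin{proof}
If the Hamiltonian changes by at most $c$ at every $\bs$, then $F:=Np_N$ changes by at most $c$. Comparison with the zero Hamiltonian shows that $F\in L^2$. Resampling $z_{ij}$ changes $F$ by at most $\sqrt{\mu/(2N)}\,|z_{ij}-z_{ij}'|$, which has second moment $\mu/N$. The terms of $H_N$ that contain $\xi_k$ have total absolute value at most
\[
B_k:=\frac\nu N\sum_{j=1}^N|\xi_k\xi_j|+|\lambda\xi_k|\,,\qquad\text{and}\qquad\|B_k\|_2\le\nu\sqrt{\E\xi_1^4}+|\lambda|\sqrt a\,.
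\]
Resampling $\xi_k$ therefore changes $F$ by a variable of second moment at most $4\|B_k\|_2^2\le8(\nu^2\E\xi_1^4+\lambda^2a)$. Summing over the $N^2$ couplings and the $N$ sites in \eqref{ES} gives $\Var F\le NK$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
For $x\in\R$ define the gap and its mean by
\[
D(x):=p_N(\mu,\nu,\lambda)-p_N(\mu,0,\nu x+\lambda)+\frac{\nu x^2}{2}\,,\qquad
\bar D(x):=\E D(x)=\bar p_N-\varphi_N(x)\,.
\]
The quantity to be bounded is $d:=\inf_x\bar D(x)$.

\medskip\noindent\emph{Lower bound:}
Since $m_N^2-(m_N-x)^2=2xm_N-x^2$, we have
\begin{equation}\label{identity}
e^{-ND(x)}=\Big\langle e^{-\frac{N\nu}{2}(m_N-x)^2}\Big\rangle_N\,.
\end{equation}
Hence $D(x)\ge0$ for all $x$, and $d\ge0$.

\medskip\noindent\emph{Upper bound:}
Let $g\sim\mathcal N(0,a)$ be independent of the disorder and set $w:=e^{-ND(g)/2}\in(0,1]$. Take $x=g$ in \eqref{identity} and compute the Gaussian integral over $g$:
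\begin{equation}\label{gauss}
\E w^2=\frac{1}{\sqrt{1+N\nu a}}\,\E\Big\langle\exp\Big(-\frac{N\nu\, m_N^2}{2(1+N\nu a)}\Big)\Big\rangle_N\ge\frac{1}{\sqrt{e(1+N\nu a)}}\,.
\end{equation}
The last step is Jensen's inequality, with $\E\langle m_N^2\rangle_N\le a$ because $m_N^2\le\frac1N\sum_i\xi_i^2$.

Next apply Lemma \ref{var} to the two pressures in $D(g)$, conditionally on $g$ for the second. Since $\E K(\mu,0,\nu g+\lambda)=\frac\mu2+4\nu^2a^2+4\lambda^2a\le K$, we get
\begin{equation}\label{fluct}
\|D(g)-\bar D(g)\|_2\le2\sqrt{K/N}\,,
\end{equation}
where $\bar D(g)$ is the deterministic function $\bar D$ evaluated at $g$.

Finally, $te^{-Nt/2}\le1/N$ for $t\ge0$, and $w\le1$. So for every realization
\begin{equation}\label{key}
d\,w\le\bar D(g)\,w\le D(g)\,e^{-ND(g)/2}+|D(g)-\bar D(g)|\le\frac1N+|D(g)-\bar D(g)|\,.
\end{equation}
Taking $L^2$ norms in \eqref{key} and inserting \eqref{gauss} and \eqref{fluct} gives \eqref{finitebound}.
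\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{defP} and \eqref{GT}, $\varphi_N\to\varphi$ pointwise and $\varphi_N\le\varphi$. Therefore $\sup\varphi_N\to\sup\varphi<\infty$, and Proposition \ref{finite} gives $\bar p_N\to\sup\varphi$. By Lemma \ref{var}, $\|p_N-\bar p_N\|_2\to0$.
\end{proof}

\begin{remark}
Applying Jensen's inequality directly to \eqref{identity} gives $\bar D(x)\le\frac\nu2\E\langle(m_N-x)^2\rangle_N$. A remainder of this type appears in the sum rule of \cite{CCM}. It is small only if $m_N$ concentrates, which is why a perturbation and an adaptive path are introduced there. In \eqref{gauss} we average over $x$ before using Jensen's inequality, and the resulting bound holds for any law of $m_N$ with second moment at most $a$. Phase coexistence and critical points thus need no special treatment, and neither do the degenerate cases $\nu=0$ and $a=0$.
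\end{remark}

\begin{proof}[Proof of Corollary \ref{moments}]
The diagonal Mattis terms do not depend on $\bs$. They contribute to $p_N$ the amount
\[
R_N:=\frac{\nu}{2N^2}\sum_{i=1}^N\xi_i^2\ge0\,,\qquad\text{with}\qquad\E R_N=\frac{\nu a}{2N}\,.
\]

\noindent\emph{Sufficiency:}
Repeat the proof of Lemma \ref{var} for the Hamiltonian without these terms. The sum in $B_k$ now runs over $j\ne k$, where $\|\xi_k\xi_j\|_2=a$. Thus, for all values of the parameters,
\[
\Var(p_N-R_N)\le K_0/N\,,\qquad K_0:=\frac\mu2+4\nu^2a^2+4\lambda^2a\,.
\]
As in \eqref{fluct}, the variable $Y:=D(g)-\bar D(g)-(R_N-\E R_N)$ then satisfies $\|Y\|_2\le2\sqrt{K_0/N}$. Since $R_N\ge0$, we have $\bar D(g)\le D(g)+\E R_N+|Y|$, so \eqref{key} becomes
\[
d\,w\le\frac1N+\frac{\nu a}{2N}+|Y|\,.
\]
Relations \eqref{GT}, \eqref{identity} and \eqref{gauss} require only $a<\infty$. Hence $0\le d=O(N^{-1/4})$ and $\bar p_N\to\sup\varphi$ as before. Moreover $\|p_N-\bar p_N\|_1\le\sqrt{K_0/N}+\nu a/N\to0$.

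\medskip\noindent\emph{Necessity:}
Jensen's inequality for the uniform measure on $\Sigma_N$ gives
\[
p_N\ge\log2+\frac1N\sqrt{\frac{\mu}{2N}}\sum_{i=1}^Nz_{ii}+R_N\,.
\]
So $p_N\in L^r$ implies $R_N\in L^r$, and for $\nu>0$ this means $\E|\xi_1|^{2r}<\infty$.
\end{proof}

\begin{remark}
The individual ingredients are known. The lower bound by completing the square is classical and is the one used in \cite{WKChen}. The Gaussian average of \eqref{identity} is a form of the Hubbard-Stratonovich transformation \cite{Hubbard}. Inequality \eqref{key} expresses the principle that a concentrated variable is located by any event of sufficiently large probability. This principle is familiar from combinations of the second moment method with concentration, as in Frieze \cite{Frieze}. What is new, to our knowledge, is to treat the Hubbard-Stratonovich variable as additional quenched disorder and to apply that principle to the nonnegative gap $D(g)$. This step replaces the exchange of expectation and supremum.
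\end{remark}

\section{Conclusions and Outlooks}
We have shown that the variational formula of \cite{CCM} follows from the thermodynamic limit of the SK model and from the same variance bound that gives $L^2$ convergence. In the proof of Proposition \ref{finite} the SK energy enters only through Lemma \ref{var}. The reduction therefore applies to any other spin glass energy for which that lemma holds with some constant in place of $\mu/2$.

The argument does use that the Mattis term is a square with a nonnegative coefficient. It does not give the formula for arbitrary continuous functions of a bounded magnetization, nor the large deviation principle, both of which are proved in \cite{CI}. We also make no claim that the exponent $1/4$ in \eqref{finitebound} is optimal, and leave the true order of the gap as a question.

\end{document}
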